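# Transpose-free computation of minimal norm solutions: the cost of losing range symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of products with $A$ needed to compute the minimal norm solution of a consistent singular system $Ax=b$ without $A^{\mathrm T}$ is studied, in exact arithmetic and for arbitrary randomized methods. The real matrix $A$ has order $n$ and nullity $\nu$, and it has an eigenvector matrix of condition number at most $K$, where $K>1$. Its nonzero eigenvalues lie in a given compact set $E$ that is symmetric about the real axis, meets that axis, and neither contains nor encloses the origin.

If $E$ has $\mu$ points and $n\ge3(\nu+1)\mu^2$, then the worst-case cost is exactly $(\nu+1)\mu-1$ products, whereas $\mu-1$ suffice for range symmetric matrices. If $E$ has positive capacity and $\log^4(1/\varepsilon)\le n\le\varepsilon^{-2}$, then the worst-case cost of relative error $\varepsilon\to0$ is asymptotically that of $\nu+1$ Krylov solves, whereas one suffices under range symmetry. The exponent $2$ cannot be increased. The lower bounds hold for small rank-one perturbations of normal matrices.

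*AMS classification:* 65F10; 65F20; 68Q17

*Keywords:* Krylov methods; Singular linear systems; Minimal norm solution; Lower bounds

## 1. Introduction

The GMRES method of Saad and Schultz [12] and its range restricted variant RRGMRES, due to Calvetti, Lewis and Reichel [2], treat a linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n,\tag{1.1}$$

by means of products with $A$ alone. When $A$ is singular, the solution of interest is usually $x^\dagger=A^\dagger b$, the least-squares solution of minimal norm. Brown and Walker [1] identified *range symmetry*, $\mathcal R(A)=\mathcal R(A^{\mathrm T})$, as the condition under which GMRES always finds a least-squares solution. Under this condition RRGMRES finds $x^\dagger$ [2, Theorem 3.2]; see [7,10] for later developments.

For other matrices, the computed solution may have a component in the null space $\mathcal N(A)$, and this component is its error [2, (4.1)]. We determine what it costs to remove that component.

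We consider diagonalizable matrices, as in [2, Example 3.2]. Throughout, $E\subset\mathbb C$ is compact and symmetric about the real axis, contains a real number $\lambda_*$, and has the origin in the unbounded component of its complement. For $1\le\nu<n$ and $K>1$, let $\mathcal A$ be the class of real matrices

$$A=SDS^{-1},\qquad \|S\|\,\|S^{-1}\|\le K,$$

where $D$ is diagonal with $\nu$ diagonal entries equal to zero and the others in $E$. The factors may be complex. We put $\eta=\min\{K-1,1\}$.

A *method with $m$ products* is given $b,n,\nu,E,K$. It chooses $m$ real vectors, one after another, receives their products with $A$, and returns a vector $\hat x$. Every choice may be any measurable function of the earlier data and of random numbers. We write $m(\varepsilon)$ for the least $m$ for which some method achieves

$$\Pr\{\|\hat x-x^\dagger\|\le\varepsilon\|x^\dagger\|\}\ge\tfrac12
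\quad\text{for all }A\in\mathcal A,\ b\in\mathcal R(A).\tag{1.2}$$

Randomization is needed for any substantial saving over $\operatorname{rank}(A)$ products.

**Example 1.1.** Run a deterministic method with $m<n-\nu$ products on $b=\lambda_*e_1$, and answer each vector $x$ by $\lambda_*x$. Let $P$ be the orthogonal projector onto a subspace of dimension $n-\nu$ that contains $e_1$ and the $m$ vectors. Choose a unit vector $h$ with $Ph=0$, and put $t=\eta/3$ and $S_\pm=I\pm te_1h^{\mathrm T}$. Both matrices $\lambda_*S_\pm PS_\pm^{-1}$ lie in $\mathcal A$ and agree with the answers. Their minimal norm solutions are $(e_1\mp th)/(1+t^2)$. For one of them the relative error is at least $t/\sqrt{1+t^2}>\eta/4$.

Our unit of cost comes from polynomial approximation. Let $\pi_k(z)=1-zq_k(z)$ be a real polynomial of degree at most $k$ that minimizes $\max_E|\pi_k|$, and call the minimum $\sigma_k$. If $E$ has positive logarithmic capacity, then

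$$\lim_{k\to\infty}\sigma_k^{1/k}=e^{-\gamma},\tag{1.3}$$

where $\gamma>0$ is the value at the origin of the Green function of the exterior of $E$ with pole at infinity [11, Section 5.5]. For $b\in\mathcal R(A)$, the vector $q_k(A)b$ approximates the solution of (1.1) in $\mathcal R(A)$ with relative error at most $K\sigma_k$. We therefore refer to

$$\tau=\gamma^{-1}\log(1/\varepsilon)$$

products as *one solve*. If $A$ is range symmetric, then one solve yields $x^\dagger$.

In general, one can spend $\nu$ further solves on a basis of $\mathcal N(A)$ and then project; randomized computations of such bases are described by Sifuentes, Gimbutas and Greengard [14]. This looks wasteful, since only one vector is wanted and $A$ may be almost symmetric. We show that the factor $\nu+1$ is nevertheless unavoidable for every fixed $K>1$, provided that $n$ is large enough.

Known lower bounds for randomized linear solvers are of two kinds. Dereziński, Epperly and Meyer [6] and Shamir [13] treat symmetric matrices, and Chen et al. [3] treat normal matrices with a general spectral set. They show that a constant fraction of one solve is necessary. Bounds of order $n$ for transpose-free methods are given in [6] for orthogonal matrices, whose eigenvalues can surround the origin, and by Halikias, Hochstenbach and Townsend [8] for the identifiability of least-squares solutions. None of these bounds involves the nullity. The closest bound with a multiplicative factor that we know is that of Simchowitz, El Alaoui and Recht [15], where the output is itself a basis of an eigenspace and the constant is not sharp.

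Section 2 constructs the test problems. Section 3 gives the exact number of products for finite $E$, and Section 4 proves the lower bound for approximate solutions. Section 5 shows that this bound is attained, and describes the transition from one solve to $\nu+1$ solves when $E$ is real and $K$ is near $1$. Inconsistent systems are considered in Section 6.

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. A *Gaussian* vector or matrix has independent standard normal entries.

## 2. Test problems with a hidden row

Choose points $\lambda_1,\dots,\lambda_J\in E$ and integers $n_i$ with $2\sum n_i\le n-1-\nu$. Let $B$ be the real normal matrix of order $n-1$ that is the direct sum of the zero matrix of order $\nu$, multiplication by $\lambda_i$ on $\mathbb C^{n_i}\cong\mathbb R^{2n_i}$ for each $i$, and a block $\lambda_*I$. Let $P_0$ and $P_1$ be the orthogonal projectors onto $\mathcal N(B)$ and $\mathcal R(B)$.

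For $y\in\mathcal R(B)$, $w\in\mathbb R^{n-1}$ and an orthogonal matrix $Q$, define

$$S=\begin{pmatrix}1&w^{\mathrm T}\\0&Q\end{pmatrix},\qquad
A=S\begin{pmatrix}\lambda_*&0\\0&B\end{pmatrix}S^{-1},\qquad
b=\begin{pmatrix}\lambda_*+w^{\mathrm T}By\\QBy\end{pmatrix}.\tag{2.1}$$

Then

$$A\begin{pmatrix}\xi\\Qu\end{pmatrix}
=\begin{pmatrix}\lambda_*\xi+w^{\mathrm T}(B-\lambda_*I)u\\QBu\end{pmatrix}.\tag{2.2}$$

Thus $A$ differs in one row from a normal matrix, which is symmetric when $E$ is real. The solutions of (1.1) have the two blocks $1+w^{\mathrm T}(y+h)$ and $Q(y+h)$, with $h\in\mathcal N(B)$. Minimization over $h$ gives

$$x^\dagger=\begin{pmatrix}\xi^\dagger\\Q(y-\xi^\dagger P_0w)\end{pmatrix},
\qquad \xi^\dagger=\frac{1+w^{\mathrm T}y}{1+\|P_0w\|^2}.\tag{2.3}$$

We call the problem *admissible* if $\|y\|\le1$ and $\|w\|\le\eta/3$. In that case $A\in\mathcal A$, because $\|S\|\|S^{-1}\|\le(1+\|w\|)^2\le K$. Moreover,

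$$\xi^\dagger\ge3/5,\qquad\|x^\dagger\|\le2.\tag{2.4}$$

Now let $Q$ be Haar distributed and let $g_0,\zeta$ be Gaussian, all three independent. Put

$$y=\alpha P_1g_0,\qquad \alpha=\frac1{10\sqrt n},\qquad
w=W\zeta,\qquad W=\delta\Bigl(P_0+\sqrt{\nu/n}\,P_1\Bigr),\qquad
\delta=\frac{\eta}{30\sqrt\nu}.$$

Markov's inequality for $\|y\|^2$ and $\|w\|^2$ shows that the problem is admissible with probability at least $0.97$.

On this random problem, some fixed choice of a method's random numbers does at least as well as the average. We may therefore take the method to be deterministic, and defined arbitrarily on data that do not arise from $\mathcal A$. Denote the lower blocks of its $m$ vectors by $Qu_1,\dots,Qu_m$, and the blocks of $\hat x$ by $\hat\xi$ and $Q\hat u$. Set

$$u_0=y,\qquad u_{m+1}=\hat u,\qquad d=m+2,\qquad
\mathcal V=\operatorname{span}\{Bu_0,u_1,Bu_1,\dots,u_m,Bu_m\}.$$

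The first lemma is a form of the Krylov simulation argument of Chewi et al. [4]; our version is close to [13, Lemma 4]. It retains the order in which the products are formed, which is needed for a sharp count.

**Lemma 2.1.** *The random problem can be realized together with vectors $g_1,\dots,g_{m+1}$ so that $g_0,\dots,g_{m+1}$ are independent Gaussian vectors and*

$$u_t\in\operatorname{span}\{g_1,\dots,g_t,Bu_0,\dots,Bu_{t-1}\},\qquad1\le t\le m+1.$$

**Proof.** Fix $g_0$ and $w$, and generate $Q$ in stages. Given its restriction to a subspace $\mathcal L$, a Haar matrix is a uniformly distributed isometry from $\mathcal L^\perp$ onto $(Q\mathcal L)^\perp$. This remains true when $\mathcal L$ is enlarged by exposing $Qv$ or $Q^{\mathrm T}v$ for a vector $v$ determined by the earlier stages.

First expose $QBu_0$, which determines $b$. Suppose that $Q$ has been exposed on $\mathcal L=\operatorname{span}\{Bu_0,u_1,Bu_1,\dots,u_{t-1},Bu_{t-1}\}$. By (2.2), the first $t-1$ products are determined, and hence so is $Qu_t$. This fixes the component of $u_t$ in $\mathcal L$ and the length of its component in $\mathcal L^\perp$.

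If the latter component is nonzero, then its direction is uniformly distributed. Generate it as the direction of the projection onto $\mathcal L^\perp$ of a new independent Gaussian vector $g_t$. Otherwise draw $g_t$ and leave it unused. In both cases $u_t\in\mathcal L+\operatorname{span}\{g_t\}$. Next expose $QBu_t$, and after the last stage complete $Q$ from its conditional distribution. The assertion follows by induction. □

By (2.3), an accurate method must learn $P_0w$. The next lemma measures how much of this vector remains unknown.

**Lemma 2.2.** *Let $\Pi$ be the orthogonal projector onto $(W\mathcal V)^\perp$. Let $a=-P_0\hat u/\hat\xi$, with $a=0$ if $\hat\xi=0$. For every $t>0$,*

$$\Pr\{\|P_0w-a\|<t\delta\|\Pi P_0\|_F\}\le2t,
\qquad \Pr\{\|P_0w\|<t\delta\sqrt\nu\}\le2t.$$

**Proof.** Condition on $Q$ and $g_0$. Reveal the numbers $w^{\mathrm T}v=\zeta^{\mathrm T}Wv$ successively for $v=Bu_0,u_1,Bu_1,\dots,u_m,Bu_m$. By (2.1) and (2.2), each $v$ is determined by the preceding numbers, and all of them together determine $a$ and $\Pi$. Each step conditions a normal vector on a known linear functional. At the end, $\zeta$ is therefore conditionally normal with covariance $\Pi$, and the covariance of $P_0w-a$ has trace $\delta^2\|\Pi P_0\|_F^2$.

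Let $X$ be any normal vector whose covariance has eigenvalues $s_i^2$ with sum $s^2>0$. Whatever its mean, for $\theta>0$,

$$\mathbb E\,e^{-\theta\|X\|^2}\le\prod_i(1+2\theta s_i^2)^{-1/2}\le(2\theta s^2)^{-1/2}.$$

Markov's inequality with $\theta=1/(2t^2s^2)$ gives $\Pr\{\|X\|<ts\}\le\sqrt e\,t\le2t$. For $s=0$ the event is empty. Apply this conditionally to $P_0w-a$, and unconditionally to $P_0w$. □

For a vector $p=(p^{(0)},\dots,p^{(m+1)})^{\mathrm T}$ of real polynomials, define

$$\Phi(p)=p^{(0)}(B)P_1g_0+\sum_{j=1}^{m+1}p^{(j)}(B)g_j.$$

Let $G=P_0[g_1,\dots,g_{m+1}]$, and let the columns of $\Gamma_i\in\mathbb C^{n_i\times d}$ be the components of $g_0,\dots,g_{m+1}$ in the block belonging to $\lambda_i$. Then

$$P_0\Phi(p)=[0,G]\,p(0),\qquad
\|P_1\Phi(p)\|^2\ge\sum_{i=1}^J\|\Gamma_ip(\lambda_i)\|^2.\tag{2.5}$$

We now show that all the vectors produced by a method share a single budget of polynomial degree. The degree argument is the classical bound on the minors of a transfer function by its McMillan degree; see Kailath [9].

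**Lemma 2.3.** *Let $s\ge0$, let $h_1,\dots,h_s\in\mathcal N(B)$ be orthonormal, and let $\varphi_1,\dots,\varphi_s\in\mathcal V+\operatorname{span}\{\hat u\}$ satisfy $\det[h_i^{\mathrm T}\varphi_j]=1$. Put $\varphi_0=y-\hat u$. There are real polynomial vectors $p_0,\dots,p_s$ of degree at most $m+1$ with $\Phi(p_j)=\varphi_j$, and a constant $(s+1)\times d$ matrix $L$, such that $f=\det(L[p_0,\dots,p_s])$ satisfies*

$$\deg f\le m+1,\qquad f(0)=\alpha,\qquad
|f(z)|\le\|G\|^s\prod_{j=0}^s\|p_j(z)\|\quad(z\in\mathbb C).\tag{2.6}$$

**Proof.** Number the axis vectors of $\mathbb R^d$ as $e_0,\dots,e_{m+1}$, and put $v_0=\alpha e_0$. Since $\Phi(zp)=B\Phi(p)$, Lemma 2.1 provides polynomial vectors

$$v_t\in\operatorname{span}\{e_1,\dots,e_t,zv_0,\dots,zv_{t-1}\},\qquad\Phi(v_t)=u_t,\qquad 1\le t\le m+1.$$

Let $\mathcal P=\operatorname{span}\{e_1,\dots,e_{m+1},zv_0,\dots,zv_m\}$. Its elements have degree at most $m+1$, and $\Phi(\mathcal P)$ contains $\mathcal V$ and $\hat u$. Choose $p_1,\dots,p_s\in\mathcal P$ with $\Phi(p_j)=\varphi_j$, and put $p_0=v_0-v_{m+1}$.

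Let the rows of $L$ be $e_0^{\mathrm T}$ and $h_i^{\mathrm T}[0,G]$, $1\le i\le s$. Every $p\in\mathcal P$ has $p^{(0)}(0)=0$. By (2.5), $L[p_0(0),\dots,p_s(0)]$ is therefore block triangular, with diagonal blocks $\alpha$ and $[h_i^{\mathrm T}\varphi_j]$. Hence $f(0)=\alpha$. The bound on $|f(z)|$ follows from $|\det(LX)|^2\le\det(LL^{\mathrm T})\det(X^*X)$ and Hadamard's inequality.

Finally, $V=[v_0,\dots,v_m]$ satisfies $V=C+zVH$, where $C$ and $H$ are constant and $H$ is strictly upper triangular. Also $[p_0,\dots,p_s]=C'+zVH'$ with constant $C'$ and $H'$. Since $V=C(I-zH)^{-1}$ and $\det(I-zH)=1$, the Schur complement formula gives

$$f(z)=\det\begin{pmatrix}I-zH&-H'\\zLC&LC'\end{pmatrix}.$$

The first $m+1$ columns have degree at most one, and the others are constant. Thus $\deg f\le m+1$. □

## 3. Finite termination

Suppose that $E$ consists of $\mu$ points, and write

$$\pi(z)=\prod_{\lambda\in E}(1-z/\lambda)=1-zq(z).$$

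For a consistent system, $q(A)b$ is a solution and costs $\mu-1$ products. It equals $x^\dagger$ when $A$ is range symmetric.

**Theorem 3.1.** *Let $E$ have $\mu$ points, let $K>1$, and let $n\ge3(\nu+1)\mu^2$. There is a method with*

$$(\nu+1)\mu-1$$

*products that returns $x^\dagger$ with probability one for all $A\in\mathcal A$ and $b\in\mathcal R(A)$. Every method with fewer products returns $x^\dagger$ with probability zero for some such $A$ and $b$.*

**Proof.** The matrix $\pi(A)$ is the spectral projector onto $\mathcal N(A)$. Applying it to $\nu$ Gaussian vectors costs $\nu\mu$ products and almost surely gives a basis of $\mathcal N(A)$. Orthogonalizing $q(A)b$ against this space gives $x^\dagger$.

Conversely, suppose that a method with $m\le(\nu+1)\mu-2$ products succeeds with positive probability on every consistent problem in the class. In Section 2, take all points of $E$ as the $\lambda_i$, with $n_i=(\nu+1)\mu\ge d$. The assumption on $n$ leaves room for these blocks. With positive probability, the random problem is admissible and $\hat x=x^\dagger$.

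On this event, (2.3) gives $a=P_0w$ and $P_1\hat u=y$. Letting $t\to0$ in Lemma 2.2 shows that $\Pi P_0=0$ almost surely on the event. Thus $\mathcal N(B)\subset W\mathcal V$, and hence $\mathcal N(B)\subset\mathcal V$.

Apply Lemma 2.3 with $s=\nu$ and $\varphi_j=h_j$. Then $P_1\Phi(p_j)=0$ for $0\le j\le\nu$. Almost surely every $\Gamma_i$ has full column rank, so by (2.5) every $p_j$ vanishes on $E$. Therefore $\pi^{\nu+1}$ divides the nonzero polynomial $f$. This gives $m+1\ge(\nu+1)\mu$, a contradiction. □

**Example 3.1.** For $E=\{1\}$, the matrices are projectors and $b$ itself solves any consistent system. If $n\ge3(\nu+1)$, the minimal norm solution costs exactly $\nu$ products, however close $K$ is to $1$.

## 4. A lower bound for approximate minimal norm solutions

In this section and the next, $E$ has positive capacity. Let $\omega$ be the harmonic measure at the origin of the exterior domain of $E$ in the Riemann sphere. It is a probability measure on $E$, and every polynomial $f$ of degree at most $k$ satisfies

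$$\log|f(0)|\le k\gamma+\int\log|f|\,d\omega.\tag{4.1}$$

Indeed, $\log|f|$ minus $k$ times the Green function is subharmonic in that domain, including at infinity, and its upper limits at the boundary are at most $\log|f|$. Its value at the origin is therefore at most the integral; see [11, Section 4.3].

We also use the following bounds [5, Theorem II.13]. For a Gaussian $k\times l$ matrix $X$ with $k\ge l$, each of the inequalities

$$\|X\|\le\sqrt k+\sqrt l+t,\qquad\sigma_{\min}(X)\ge\sqrt k-\sqrt l-t\tag{4.2}$$

fails with probability at most $e^{-t^2/2}$. As in [13], we encode the weights of a discrete measure by eigenvalue multiplicities.

**Lemma 4.1.** *Let $n\ge2\nu+1000(m+2)^3$. The matrix $B$ can be chosen so that, with probability at least $0.98$, all families $\varphi_0,\dots,\varphi_s$ as in Lemma 2.3 satisfy*

$$e^{-\gamma(m+1)}\le40\|P_1\varphi_0\|
\prod_{j=1}^s\left(20\sqrt{\frac{\nu+m}{n}}\,\|P_1\varphi_j\|\right).\tag{4.3}$$

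**Proof.** Apply Carathéodory's theorem to the $d^2$ functions $\operatorname{Re}(z^j\bar z^k)$, $0\le j,k<d$, one of which is constant. We obtain $J\le d^2$ points $\lambda_i\in E$ and weights $\omega_i\ge0$ with sum one such that

$$\int\|p\|^2\,d\omega=\sum_i\omega_i\|p(\lambda_i)\|^2$$

for all real polynomial vectors of degree less than $d$. Take $n_i=\lceil\omega_in/8\rceil+200d$. Then $2\sum n_i\le n/4+402d^3\le n-1-\nu$.

The matrix $X_i=[\operatorname{Re}\Gamma_i,\operatorname{Im}\Gamma_i]$ is Gaussian of size $n_i\times2d$. By (4.2) with $t=0.4\sqrt{n_i}$, we have $\sigma_{\min}(X_i)\ge\sqrt{n_i}/2$ for all $i$, except with probability at most $d^2e^{-16d}$. By (4.2) with $t=3$, we have $\|G\|\le5\sqrt{\nu+m}$, except with probability at most $e^{-9/2}$. These probabilities sum to less than $0.02$.

Assume that these bounds hold. Since $\Gamma_iv=X_i\binom{v}{\mathrm iv}$, we have $\|\Gamma_iv\|^2\ge n_i\|v\|^2/2$ for $v\in\mathbb C^d$. Hence (2.5) gives

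$$\|P_1\varphi_j\|^2\ge\frac n{16}\int\|p_j\|^2\,d\omega.$$

By Jensen's inequality, $\int\log\|p_j\|\,d\omega\le\log(4\|P_1\varphi_j\|/\sqrt n)$. Combining (2.6) and (4.1) now yields

$$\alpha e^{-\gamma(m+1)}\le\|G\|^s\prod_{j=0}^s\frac{4\|P_1\varphi_j\|}{\sqrt n},$$

which implies (4.3). □

**Theorem 4.2.** *Let $E$ have positive capacity, let $K>1$, and let $0<\varepsilon\le10^{-4}\eta$. If a method with $m$ products satisfies (1.2) and $n\ge2\nu+1000(m+2)^3$, then*

$$\gamma(m+1)\ \ge\ \nu\log\frac{\eta}{\varepsilon}
+\log\max\left\{\frac1\varepsilon,\sqrt{\frac n\nu}\right\}
-\nu\log\left(C_0\sqrt{1+\frac m\nu}\right)-\log80,\tag{4.4}$$

*where $C_0=3\cdot10^5$.*

**Proof.** Choose $B$ as in Lemma 4.1. With probability at least $0.485$, the problem is admissible and the method succeeds. Lemma 2.2 with $t=1/20$ and Lemma 4.1 exclude events of total probability at most $0.22$. Thus there is an admissible outcome for which (4.3) holds and

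$$\|\hat x-x^\dagger\|\le2\varepsilon,\qquad
\delta\|\Pi P_0\|_F\le20\|P_0w-a\|,\qquad
\|P_0w\|\ge\eta/600.$$

Fix this outcome. From (2.3) and (2.4) we get $\hat\xi\ge1/2$ and $\|P_0\hat u+\hat\xi P_0w\|\le3\varepsilon$. Hence $\|P_0w-a\|\le6\varepsilon$, and

$$\|\Pi P_0\|_F\le3600\sqrt\nu\,\varepsilon/\eta.\tag{4.5}$$

The same formulas give

$$\|P_1\varphi_0\|\le2\varepsilon,\qquad\|P_1\hat u\|\le2,\qquad
\|P_0\hat u\|\ge\eta/1000-2\varepsilon\ge\eta/2000.\tag{4.6}$$

Let $\mathcal M$ be a subspace of $\mathcal N(B)$ of dimension $r\in\{\nu-1,\nu\}$. Let $h_1,\dots,h_r$ be orthonormal eigenvectors of the compression of $\Pi$ to $\mathcal M$, with eigenvalues $\rho_j^2=\|\Pi h_j\|^2$. For $j$ in $\mathcal I=\{j:\rho_j^2\le1/2\}$, put

$$\varphi_j=\frac{\delta}{1-\rho_j^2}\,W^{-1}(I-\Pi)h_j\in\mathcal V.$$

The matrix $[h_i^{\mathrm T}\varphi_j]_{i,j\in\mathcal I}$ is the identity, and $\|P_1\varphi_j\|\le2\rho_j\sqrt{n/\nu}$.

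Write $M=\sqrt{1+m/\nu}$. In (4.3), these vectors contribute at most

$$\prod_{j\in\mathcal I}40M\rho_j
\le(40\sqrt2\,M)^r\prod_{j=1}^r\rho_j
\le(C_0M\varepsilon/\eta)^r.\tag{4.7}$$

The first inequality holds because $\sqrt2\rho_j>1$ for $j\notin\mathcal I$. The second follows from (4.5), the arithmetic–geometric mean inequality and $\nu/r\le2$. For $r=0$, (4.7) is trivial.

First take $\mathcal M=\mathcal N(B)$. Then (4.3), (4.6) and (4.7) give

$$e^{-\gamma(m+1)}\le80\,\varepsilon\,(C_0M\varepsilon/\eta)^\nu.\tag{4.8}$$

Next let $\mathcal M$ be the orthogonal complement of $P_0\hat u$ in $\mathcal N(B)$. Adjoin the pair $h_*=P_0\hat u/\|P_0\hat u\|$ and $\varphi_*=\hat u/\|P_0\hat u\|$. The enlarged matrix $[h_i^{\mathrm T}\varphi_j]$ is triangular with unit diagonal. By (4.6), $\varphi_*$ contributes at most $80000M\sqrt{\nu/n}/\eta$ to (4.3). Therefore

$$e^{-\gamma(m+1)}\le80\sqrt{\nu/n}\,(C_0M\varepsilon/\eta)^\nu.\tag{4.9}$$

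Taking logarithms in (4.8) and (4.9) proves (4.4). □

## 5. Methods that attain the bound

Let $Z$ be the spectral projector of $A\in\mathcal A$ onto $\mathcal N(A)$. Then

$$\pi_k(A)=Z+F_k,\qquad\|Z\|\le K,\qquad\|F_k\|\le K\sigma_k.$$

Let $\Omega$ be a Gaussian $n\times\nu$ matrix. There is a constant $c\ge1$, depending only on $\nu$, such that for any given $A,b,k$, with probability at least $1/2$,

$$\sigma_{\min}(Z\Omega)\ge1/c,\qquad\|\Omega\|\le c\sqrt n,\qquad
\|\Omega^{\mathrm T}F_k^{\mathrm T}x^\dagger\|\le cK\sigma_k\|x^\dagger\|.\tag{5.1}$$

For the first inequality, note that the nonzero singular values of a projector are at least one. Thus $\sigma_{\min}(Z\Omega)$ is bounded below by the smallest singular value of a Gaussian $\nu\times\nu$ matrix. The other two follow from Markov's inequality.

The last bound in (5.1) contains no factor $\sqrt n$. The columns of $\pi_k(A)\Omega$ therefore test orthogonality to $\mathcal N(A)$ accurately well before they are accurate null vectors. The following algorithm uses them as constraints during the iteration.

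**Algorithm 5.1.**

*Input:* $A$, $b$, degrees $k$ and $l$, number of cycles $j_*$.

1. Compute $Y=\pi_k(A)\Omega$, and let $P$ be the orthogonal projector onto $\mathcal R(Y)^\perp$.
2. Set $x_0=0$. For $0\le j<j_*$, compute $x_{j+1}=P\bigl(x_j+q_l(A)(b-Ax_j)\bigr)$.

*Output:* $\hat x=x_{j_*}$, obtained with at most $\nu k+lj_*$ products.

**Theorem 5.2.** *Fix $\nu$, $K>1$, and a set $E$ of positive capacity. Let $\varepsilon\to0$, and let $n\ge\log^4(1/\varepsilon)$ vary so that $\beta=\log n/\log(\varepsilon^{-2})$ stays bounded. Then*

$$\nu+\max\{1,\beta\}-o(1)\ \le\ \frac{m(\varepsilon)}{\tau}\ \le\ 1+\nu\max\{1,\beta\}+o(1).$$

*In particular, $m(\varepsilon)=(\nu+1+o(1))\tau$ when $n\le\varepsilon^{-2}$, and this fails when $\beta$ tends to a limit greater than one. For $\nu=1$, the two bounds agree for all $\beta$.*

**Proof.** Let $l=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$, and let $k$ be the least integer with

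$$\sigma_k\le\frac{\sigma_l\min\{\varepsilon,n^{-1/2}\}}{8c^2K}.$$

Assume (5.1). Then $\|F_k\Omega\|\le\sigma_l/(8c)$, so $\sigma_{\min}(Y)\ge1/(2c)$.

Every unit vector $h\in\mathcal N(A)$ equals $Z\Omega v$ with $\|v\|\le c$. Since $PY=0$, we have $\|Ph\|=\|PF_k\Omega v\|\le\sigma_l$. It follows that $\|P\pi_l(A)\|\le2K\sigma_l$, which is at most $1/2$ for small $\varepsilon$. Since $x^\dagger\perp\mathcal N(A)$, we also have

$$\|(I-P)x^\dagger\|\le2c\|Y^{\mathrm T}x^\dagger\|
=2c\|\Omega^{\mathrm T}F_k^{\mathrm T}x^\dagger\|\le\varepsilon\|x^\dagger\|/4.$$

The errors obey $x_{j+1}-x^\dagger=P\pi_l(A)(x_j-x^\dagger)-(I-P)x^\dagger$. Hence

$$\|x_j-x^\dagger\|\le\bigl((2K\sigma_l)^j+\varepsilon/2\bigr)\|x^\dagger\|.$$

Let $j_*$ be the least $j$ with $(2K\sigma_l)^j\le\varepsilon/2$. By (1.3), $lj_*=(1+o(1))\tau$ and $k=(\max\{1,\beta\}+o(1))\tau$. This proves the upper bound.

In particular, $m(\varepsilon)=O(\log(1/\varepsilon))$. The hypotheses of Theorem 4.2 therefore hold for small $\varepsilon$, and division of (4.4) by $\log(1/\varepsilon)$ gives the lower bound. □

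For real spectra, the dependence of (4.4) on $\eta$ is sharp as well. The additional $\nu$ solves are needed only for the digits beyond accuracy $K-1$.

**Theorem 5.3.** *Fix $\nu$, $0<\theta<1$, and a real set $E$ of positive capacity. Let $\varepsilon\to0$ with $K=1+\varepsilon^\theta$, $n\ge\log^4(1/\varepsilon)$ and $\log n=o(\log(1/\varepsilon))$. Then*

$$m(\varepsilon)=\bigl(1+\nu(1-\theta)+o(1)\bigr)\tau.$$

**Proof.** Here $\eta=\varepsilon^\theta$. Scale $S$ so that its polar factor $R=(SS^*)^{1/2}$ has eigenvalues in $[1,K]$. Since $E$ is real, $Z$ and $F_k$ have the form $RHR^{-1}$ with $H$ Hermitian, of norm at most $1$ and $\sigma_k$, respectively. From $\|RHR^{-1}-H\|\le2\eta\|H\|$ we obtain

$$\|Z-Z^{\mathrm T}\|\le4\eta,\qquad\|F_k-F_k^{\mathrm T}\|\le4\eta\sigma_k.\tag{5.2}$$

Choose the least $k$ and $l$ with $\sigma_k\le\varepsilon/(\eta n^2)$ and $\sigma_l\le\eta$. With $Y=\pi_k(A)\Omega$, compute

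$$x'=q_k(A)b,\qquad x''=x'+q_l(A)(b-Ax'),$$

$$v=Y^{\mathrm T}x''-\Omega^{\mathrm T}(x''-x'),\qquad
\hat x=x''-(Y^\dagger)^{\mathrm T}v.$$

By (1.3), this takes at most $(\nu+1)k+l=(1+\nu(1-\theta)+o(1))\tau$ products.

To bound the error, assume (5.1) and normalize $\|x^\dagger\|=1$. The implied constants below depend only on $\nu$. Put $U=Z\Omega$ and $x^\#=(I-Z)x^\dagger$. Then

$$x^\dagger=x^\#-(U^\dagger)^{\mathrm T}U^{\mathrm T}x^\#,\qquad
x'=x^\#-F_kx^\#,\qquad x''=x^\#+O(\eta\sigma_k).$$

By (5.2), $U^{\mathrm T}x^\#=\Omega^{\mathrm T}(Z^{\mathrm T}-Z)x^\#=O(\sqrt n\,\eta)$, and

$$v-U^{\mathrm T}x^\#
=\Omega^{\mathrm T}(F_k^{\mathrm T}-F_k)x^\#+O(\sqrt n\,\eta\sigma_k)
=O(\sqrt n\,\eta\sigma_k).$$

Since $\|Y-U\|=O(\sqrt n\,\sigma_k)=o(1)$ and $\sigma_{\min}(U)\ge1/c$, we also have $\|Y^\dagger-U^\dagger\|=O(\sqrt n\,\sigma_k)$. Thus $\|\hat x-x^\dagger\|=O(n\eta\sigma_k)=O(\varepsilon/n)$, which is at most $\varepsilon$ for small $\varepsilon$.

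As before, the upper bound ensures that Theorem 4.2 applies, and (4.4) supplies the matching lower bound. □

**Example 5.1.** Let $E=[1,\kappa]$ with $\kappa>1$, so that $\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Let $\nu=25$, and let $n$ be as in Theorem 5.3. Asymptotically, one solve gives $x^\dagger$ for a symmetric matrix. The worst-case cost is $13.5$ solves for $K=1+\sqrt\varepsilon$, and $26$ solves for every fixed $K>1$.

## 6. Application to inconsistent systems

Section 5 of [2] pads an overdetermined matrix with zero columns and obtains a least-squares solution after about $\operatorname{rank}(A)$ steps. For comparison with the consistent case, we note that this cost cannot be substantially reduced in any of our classes. The argument is a simple variant of that for [6, Theorem 1.2].

**Proposition 6.1.** *Let $K>1$ and $m\le r=n-\nu$. For every method with $m$ products, there is an inconsistent system with $A=[\tilde A,0]\in\mathcal A$ for which*

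$$\mathbb E\|\hat x-x^\dagger\|^2\ge(1-m/r)\|x^\dagger\|^2.$$

**Proof.** Let $w$ be uniformly distributed on the sphere of radius $\eta/3$ in $\mathbb R^r$, and take

$$A=\lambda_*\begin{pmatrix}I_r&0\\e_1w^{\mathrm T}&0\end{pmatrix},\qquad b=e_{r+1}.$$

The matrix $S=I+e_{r+1}[w^{\mathrm T},0]$ diagonalizes $A$, so $A\in\mathcal A$. The upper block of $x^\dagger$ is $w/(\lambda_*(1+\eta^2/9))$, and its lower block is zero.

Fix the random numbers of the method. Each product reveals at most one linear functional of $w$. By giving the method more information if necessary, we may assume that it sees $m$ orthonormal functionals. By rotational invariance, the unobserved component of $w$ has conditional mean zero and expected squared length $(1-m/r)\|w\|^2$. The inequality thus holds on average over $w$ and the random numbers, and hence for some $w$. □

## 7. Conclusion

Range symmetry allows a transpose-free method to obtain the minimal norm solution at the price of an ordinary solution. In the classes and dimensions considered here, admitting rank-one departures from normality of any fixed size raises the price to $\nu+1$ solves for consistent systems, and to about $\operatorname{rank}(A)$ products for inconsistent ones. For $\nu\ge2$ and $\beta>1$, a gap remains between the two bounds of Theorem 5.2. The effect of rounding errors on the methods of Section 5 has not been analyzed.
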